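\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Act}{\mathcal{F}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dH}{\delta_{\mathrm H}}

\begin{document}
\title{The Number of Attitudes in Hamming Models of Filter Bubbles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Li and Yan's logics of filter bubbles, $n$ named agents are compared at the thresholds $0,\frac1m,\ldots,1$. We determine how many attitudes may be needed to generate a realizable pattern of comparisons by normalized Hamming distance. For every fixed $m\geq3$ the answer is $n^{\Theta(n^2)}$, whereas $n^3$ attitudes suffice for $m\leq2$. The lower bound is forced by a static formula with $O(n^2)$ literals and no propositional atoms. For dynamic formulas that, together with their feeds, involve only $q$ atoms, we prove that satisfiability over any finite set of attitudes implies satisfiability over $(q+1)n^{O(n^2)}$ attitudes. For $m\geq3$, this cutoff is optimal up to the constant in the exponent.
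\end{abstract}

\section{Introduction}

A network of like-minded agents can be described by recording who is close to whom, or by listing the attitudes that make them close. The logics of filter bubbles of \citet{liyan} use both descriptions. Their static models take the threshold relations as given. Their network models compute these relations from attitude profiles, so that a feed can change the relations by changing attitudes. Li and Yan show that every network model is a static model, and they prove completeness and decidability of the dynamic logic for a fixed finite set $P$ of attitudes. We ask how large $P$ must be before further attitudes make nothing new satisfiable. We study this question for normalized Hamming distance, which they use in their example with the thresholds $0,\frac13,\frac23,1$.

Threshold modalities over arbitrary metric spaces were studied by \citet{kutz} and \citet{wz}. Comparison by the number or proportion of shared features is common in logics of social networks, where the feature set is again fixed in advance \citep{smets,baccini}. The closest quantitative results come from geometry and threshold logic. \citet{mm} determine the size of the integer coordinates needed to realize disk and segment graphs. \citet{bd} obtain short Hamming representations of relations that can be embedded with a large margin. Extending a construction of \citet{hastad}, \citet{av} prove bounds of order $n^{(1/2+o(1))n}$ for several problems about $0/1$ linear systems. Weights of order $n^{\Theta(n^2)}$ occur for quadratic threshold functions \citep{podolskii}, but there the constraints range over the whole Boolean cube, while a network supplies only a bounded number of bits for each pair of agents. We know of no earlier superpolynomial lower bound on the number of attitudes needed to realize a network on a fixed grid.

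Let $D_m(n)$ be the largest number of attitudes required by a Hamming-realizable threshold structure on $n$ agents, for the grid with step $1/m$. Our main result is that for every fixed $m\geq3$ there is $c>0$ such that, for all large $n$,
\[
n^{cn^2}\ \leq\ D_m(n)\ \leq\ n^{(1/2+o(1))n^2}.
\]
In contrast, $D_m(n)\leq n^3$ for $m\leq2$. The jump thus occurs at the grid of Li and Yan's example. With an additional factor $q+1$, the upper bound holds for dynamic formulas that mention only $q$ atoms and whose feeds read and change only these. For such formulas it extends decidability from one set $P$ to all finite sets $P$ at once. The lower bound shows that, for $m\geq3$, only the constant in the exponent of this cutoff can be improved.

The lower bound faces two obstacles. The language cannot state that a distance equals a given positive number, and we must impose about $n^2$ equations with only $n$ agents. We first show that boundedly many auxiliary agents can impose a given strict linear inequality between distances, near given rational values. We then impose all the equations approximately, using a few auxiliary agents per \emph{agent}. Their common tolerance is itself a distance, and the equations force it to be extremely small.

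Section~2 recalls the models and proves the upper bounds. Section~3 develops the definability results, and Section~4 applies them to frames, formulas, and bubble formation. Section~5 contains concluding remarks.

\section{Hamming models and upper bounds}

\subsection{Models and language}

We recall what we need from \citet{liyan}. Fix a positive integer $m$, and put $h=1/m$ and $G=\{0,h,2h,\ldots,1\}$. Constants in asymptotic notation may depend on $m$. Let $A$ be a set of $n\geq2$ agents. Each agent has exactly one nominal, and we use the same letter for both.

A \emph{frame} is a family $(\sim_r)_{r\in G}$ of reflexive symmetric relations on $A$, increasing with $r$, such that $\sim_1$ is universal and $a\sim_r b\sim_s c$ implies $a\sim_{\min\{1,r+s\}}c$. A \emph{static model} over a set $P$ of atoms also assigns a profile $S(a)\subseteq P$ to every agent. The atoms represent attitudes.

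\begin{definition}[Hamming model]
A static model over a finite nonempty set $P$ is a \emph{Hamming model} if
\[
a\sim_r b\quad\text{iff}\quad \dH(a,b):=\frac{|S(a)\mathbin{\triangle}S(b)|}{|P|}\leq r .
\]
A frame is \emph{realizable} if it underlies a Hamming model. Its \emph{dimension} is then the least $|P|$ in such a model. We write $D_m(n)$ for the largest dimension of a realizable frame on $n$ agents.
\end{definition}

Not every frame is realizable. For $m=3$, there is a frame on three agents in which no two are related by $\sim_{2/3}$. In a Hamming model, however, the three distances sum to at most $2$.

The static language $\Lang_0$ is built from atoms and nominals by Boolean connectives and the operators $\langle r\rangle$ and $@_i$. The formula $\langle r\rangle\varphi$ holds at $a$ if $\varphi$ holds at some $b\sim_r a$, and $@_i\varphi$ holds if $\varphi$ holds at $i$. In particular, $@_i\langle r\rangle j$ expresses $i\sim_r j$. We call such formulas and their negations \emph{threshold literals}.

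A \emph{feed model} $\Act=(E,\pre,\post)$ has finitely many events, with static preconditions that are exhaustive and mutually exclusive. In the update of a Hamming model, an agent satisfying $\pre(e)$ holds $p$ afterwards exactly when it satisfied the static formula $\post(e,p)$ before. The relations are then recomputed from $\dH$. The dynamic language adds formulas $[\Act]\varphi$, which evaluate $\varphi$ after the update.

To interpret one formula over several sets $P$, we restrict the atoms it involves.

\begin{definition}
Let $Q$ be a finite, possibly empty, set of atoms. A feed model is \emph{over $Q$} if its preconditions and the formulas $\post(e,p)$ for $p\in Q$ use only atoms from $Q$, if $\post(e,p)=p$ for $p\notin Q$, and if its preconditions are exhaustive and exclusive in all static models. The language $\Lang_D(Q)$ consists of the dynamic formulas with atoms from $Q$ and feeds over $Q$. It is interpreted in Hamming models over all finite nonempty $P\supseteq Q$.
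\end{definition}

\subsection{Coarse grids}

\begin{proposition}\label{prop:coarse}
For $m\leq2$, every frame is realizable. Moreover,
\[
D_1(n)=\lceil\log_2n\rceil\qquad\text{and}\qquad \frac{n-3}{2}\leq D_2(n)\leq n^3 .
\]
\end{proposition}

\begin{proof}
The relation $\sim_0$ is an equivalence relation respected by every $\sim_r$, so we may work with its classes. For $m=1$, the only requirement is that distinct classes have distinct profiles.

Let $m=2$. A Sylvester--Hadamard matrix gives the classes binary words of a common length less than $2n$, any two of which differ in exactly half of their positions. Take one block of atoms carrying these words. For each pair $\{a,b\}$ of classes, add a copy of this block in which the word of $b$ is replaced by that of $a$ if $a\sim_{1/2}b$, and by the complement of that word otherwise. Any two classes differ on half of every block other than their own. Their distance is therefore positive and lies on the required side of $\frac12$. We have used at most $2n(\binom n2+1)\leq n^3$ atoms.

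Finally, there are at least $2^{\binom n2}$ frames, and at most $2^{n(k+1)}$ of them have dimension at most $k$. This gives the lower bound.
\end{proof}

\subsection{A cutoff for the dynamic language}

We use the following bound (\citealp{gs}; see \citealp[Theorem~17.1]{schrijver}). If an integer system $Bz\leq b$ in $\nu$ unknowns has an integer solution, then it has one with entries of absolute value at most $(\nu+1)\Delta$. Here $\Delta$ is the largest absolute value of a subdeterminant of $[B\ b]$.

\begin{theorem}[Cutoff]\label{thm:upper}
Fix $m\geq1$, and let $|Q|=q$. If $\varphi\in\Lang_D(Q)$ is satisfiable in a Hamming model with $n$ agents, then it is satisfiable in one with the same agents and
\[
|P|\leq(q+1)\,n^{n^2/2}\,2^{O(n^2)} .
\]
In particular, $D_m(n)\leq n^{(1/2+o(1))n^2}$.
\end{theorem}

\begin{proof}
Take a model of $\varphi$. For $X\subseteq A$, let $z_X$ be the number of atoms outside $Q$ held by exactly the agents in $X$. Put $k(z)=q+\sum_Xz_X$, and let $t_{ab}(z)$ be the sum of $z_X$ over the sets containing exactly one of $a,b$. For all distinct $a,b$ and all integers $0\leq s\leq q$ and $0\leq j\leq m$, record whichever of
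\[
m(t_{ab}(z)+s)-jk(z)\leq0,\qquad m(t_{ab}(z)+s)-jk(z)\geq1
\]
is true. Add $k(z)\geq1$ and the sign conditions $z_X\geq0$.

Any integer solution $z'$ specifies a new collection of atoms outside $Q$. For every valuation of $Q$, the models determined by $z$ and $z'$ have the same relations: take $s$ to be the number of atoms of $Q$ on which $a$ and $b$ differ. They therefore agree on static formulas over $Q$. A feed over $Q$ consequently changes the valuation of $Q$ in the same way in both, and it leaves $z$ and $z'$ unchanged. By induction, the models agree on $\Lang_D(Q)$.

It remains to find a small solution. The coefficients have absolute value at most $m$, and the constant terms at most $m(q+1)$. Rows belonging to sign conditions can be removed from a subdeterminant by expansion. All other rows are linear combinations of the forms $t_{ab}$, the form $\sum_Xz_X$, and a constant. They have rank at most $\rho=\binom n2+2$. Hadamard's inequality gives $\Delta\leq(q+1)(m\sqrt\rho)^{\rho}$, and $\sqrt\rho\leq n$. Some solution therefore has
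\[
k(z')\leq q+2^n(2^n+1)(q+1)(mn)^{\rho},
\]
as required. For the last assertion, describe a frame by its threshold literals and take $Q=\varnothing$.
\end{proof}

\begin{corollary}
Given $A$, $Q$, and $\varphi\in\Lang_D(Q)$ together with its feeds, it is decidable whether $\varphi$ has a Hamming model over some finite $P\supseteq Q$.
\end{corollary}

\begin{proof}
Check all models up to the explicit bound in the preceding proof.
\end{proof}

\section{Definability with auxiliary agents}

From now on, $m\geq3$ is fixed.

\subsection{Configurations and gadgets}

A \emph{configuration} is a finite family of $\{-1,1\}$-valued random variables on a finite probability space. We refine this space whenever convenient. Put
\[
d(u,v)=\Pr(u\neq v)=\tfrac12(1-\Ex[uv]),
\]
and call $\Ex[uv]$ the \emph{correlation} of $u$ and $v$. Choosing a uniformly random atom turns a Hamming model into a configuration with $d=\dH$. Every configuration with a rational joint distribution arises in this way. In a mixture of two configurations, each distance is the corresponding convex combination.

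\begin{definition}[Gadget]
A \emph{system} is a finite set of constraints $d(u,v)<r$ or $d(u,v)>r$, where $r\in G\setminus\{0,1\}$. A \emph{solution} is a configuration satisfying them. A \emph{gadget} is a system with distinguished variables, called \emph{terminals}. A configuration on the terminals \emph{extends} if the other variables can be added to it so as to give a solution.
\end{definition}

Every use of a gadget has fresh auxiliary variables, so several uses can be extended one after another. We need three elementary facts.
\begin{enumerate}
\item[(F1)] The joint distributions of the solutions form a convex, relatively open subset of the probability simplex, defined by rational linear inequalities. In particular, a solvable system has a rational solution.
\item[(F2)] Since $d(u,-v)=1-d(u,v)$ and $G$ is symmetric about $\frac12$, constraints and gadgets may be applied to negated variables.
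\item[(F3)] Suppose that $(a',b',w_1',\ldots,w_k')$ is a configuration and $d(a,b)=d(a',b')$. Then $(a,b)$ extends to a configuration $(a,b,w_1,\ldots,w_k)$ with the same distances. Indeed, couple the configurations so that $ab=a'b'$, and multiply all primed variables by $aa'$.
\end{enumerate}
We also use repeatedly that a sum of an odd number of signs has square at least $1$. This observation underlies the hypermetric inequalities for cuts \citep{dl}.

\subsection{Rational thresholds}

Let $\Theta$ be the set of numbers $\theta\in(0,1)$ that equal the supremum of $d(a,b)$ over the solutions of some solvable gadget with terminals $a,b$. It contains $G\setminus\{0,1\}$, and its members are rational by (F1). Such a supremum is not attained, since a solution can be mixed with a small amount of a configuration having $a=-b$. By convexity, all values slightly below it are attained.

We obtain the following \emph{composition principle}. Consider finitely many constraints of the forms $d<\theta$ and $d>1-\theta$, with $\theta\in\Theta$. Suppose that they are solvable and imply $d(a,b)\leq\tau$, where $0<\tau<1$. Suppose also that some configuration has $d(a,b)=\tau$ and turns every constraint into an equality. Then $\tau\in\Theta$. To see this, replace each constraint by its gadget, using (F2) for the lower bounds. Mix the equality configuration with a small amount of a solution. All constraints then hold with arbitrarily small slack, so all the gadgets extend by (F3).

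For example, the constraints $d(a,c)<\theta$ and $d(c,b)<\theta'$ show that
\begin{equation}\label{eq:sum}
\theta,\theta'\in\Theta\ \text{ and }\ \theta+\theta'<1\quad\Longrightarrow\quad\theta+\theta'\in\Theta .
\end{equation}
Our first task is to find thresholds outside the grid. The case $m=3$ below adapts the majority strategy for classical random access codes \citep{almo}.

\begin{lemma}\label{lem:seed}
There are arbitrarily small $s>0$ with $1-2h+s\in\Theta$.
\end{lemma}

\begin{proof}
Let $K$ be large and even. A vector of $K$ signs is \emph{balanced} if its sum is zero.

\emph{Case $m\geq4$.} Take auxiliary variables $u_1,\ldots,u_K,v_1,\ldots,v_K$ and the constraints
\[
d(a,u_i),\ d(u_i,v_j),\ d(v_j,b)<h\quad(\text{all }i,j),\qquad
d(u_i,u_j),\ d(v_i,v_j)>h\quad(i\neq j).
\]
For the Euclidean norm given by $\|x\|^2=\Ex[x^2]/4$, we have $d(u,v)=\|u-v\|^2$. Let $\bar u$ and $\bar v$ be the averages of the two families. In a solution,
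\[
\frac1K\sum_i\|u_i-\bar u\|^2=\frac1{2K^2}\sum_{i,j}d(u_i,u_j)\geq\frac{h(K-1)}{2K},
\]
and likewise for the $v_j$. Averaging the upper bounds and subtracting these variances gives
\[
\|a-\bar u\|^2,\ \|\bar v-b\|^2\leq\frac{h(K+1)}{2K},\qquad\|\bar u-\bar v\|^2\leq\frac hK .
\]
The triangle inequality for the norm yields $d(a,b)\leq2h+O(K^{-1/2})$.

We next give a solution with $d(a,b)>2h$. Put $\lambda=1/(3K)$ and choose $2h<\tau<2h/(1-\lambda)$. All variables are $1$ outside an event of probability $\tau$. On this event, $a=1$ and $b=-1$, and there are three cases. With conditional probability $1-3\lambda$, the two families are independent uniformly random balanced vectors. With probability $2\lambda$, all their members equal one fair sign. With probability $\lambda$, all $u_i$ equal $a$ and all $v_j$ equal $b$. Then
\[
d(a,u_i)=d(u_i,v_j)=d(v_j,b)=\frac{\tau(1-\lambda)}2<h,
\]
while distinct members of one family have distance $\tau(1-3\lambda)K/(2K-2)=\tau/2>h$. Hence $2h+s\in\Theta$ for some $0<s=O(K^{-1/2})$. Add $h$ a further $m-4$ times by \eqref{eq:sum}.

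\emph{Case $m=3$.} Take auxiliary variables $w_1,\ldots,w_K$. For each tuple $t=(i,j,k,l)$ of distinct indices, add a variable $c_t$ at distance less than $\frac13$ from each of
\[
a,\quad -b,\quad w_i,\quad w_j,\quad -w_k,\quad -w_l .
\]
Equivalently, all six correlations exceed $\frac13$. Put $S_t=w_i+w_j-w_k-w_l$. Summing the correlations shows that every solution has $\Ex|a-b+S_t|>2$.

Fix an outcome, and let $\omega$ be the average of the signs $w_i$. If four indices are drawn independently, the resulting sum $S$ is symmetric. It has absolute value $2$ with probability $(1-\omega^4)/2$, and absolute value $4$ with probability $(1-\omega^2)^2/8$. Thus the mean of $|S|$ is at most $\frac32$, and the mean of $|S\pm2|$ is $2+2\Pr(|S|=4)\leq\frac94$. Requiring distinct indices changes these means by $O(1/K)$. Averaging over tuples and outcomes gives
\[
2<\tfrac32+\tfrac34\,d(a,b)+O(1/K),\qquad\text{so}\qquad d(a,b)\geq\tfrac23-O(1/K).
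\]

To obtain a solution, let $d(a,b)=\frac23$, and let $(w_i)$ be a uniformly random balanced vector independent of $(a,b)$. Put $p_2=\Pr(|S_t|=2)$ and $p_4=\Pr(|S_t|=4)$. These tend to $\frac12$ and $\frac18$. Distinct $w_i$ have correlation $-1/(K-1)$, so $p_2+4p_4=\Ex[S_t^2]/4=K/(K-1)$. Therefore
\[
\zeta:=\Ex|a-b+S_t|=\tfrac13(2p_2+4p_4)+\tfrac23(2+2p_4)=2+\frac{2}{3(K-1)} .
\]
Let $c_t$ be the sign of $a-b+S_t$. If this sum is zero, use a fair sign when $a=b$; when $a\neq b$, take $c_t=a$ with probability $\lambda$ and $c_t=-a$ otherwise. The six correlations sum to $\zeta$. The first two both equal
\[
\tfrac23\bigl(1-p_4-(1-\lambda)p_2\bigr).
\]
As $\lambda$ ranges over $[0,1]$, this ranges from $\frac14+o(1)$ to $\frac7{12}+o(1)$, so we can make it equal to $\zeta/6$. The other four correlations are equal to one another, since the law of $(w_i)$ is invariant under permutations and negation. All six thus equal $\zeta/6>\frac13$.

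Mixing this solution with a small amount of the configuration in which all variables agree gives a solution with $d(a,b)<\frac23$. The supremum of $d(a,-b)$ is consequently $\frac13+s$ with $0<s=O(1/K)$. Apply (F2).
\end{proof}

The next lemma turns lower bounds near $2\ell$ into an upper bound near zero.

\begin{lemma}\label{lem:pin}
Let $k\geq1$ and $\ell\in\Theta$, with $(2k+1)\ell\leq1$. Give each $k$-element subset $I$ of $\{1,\ldots,2k+1\}$ a weight $\tau_I>0$, with total weight $\tau\leq2\ell$. Let $s_{ij}$ be the total weight of the sets that contain both or neither of $i,j$. If $1-2\ell+s_{ij}\in\Theta$ for all $i<j$, then $\tau\in\Theta$.
\end{lemma}

\begin{proof}
Take $w_1,\ldots,w_{2k+1}$ with the constraints $d(a,w_i)<\ell$, $d(b,w_i)<\ell$, and $d(w_i,w_j)>2\ell-s_{ij}$. Expanding $\Ex[(\sum_iw_i-ka-kb)^2]\geq1$ gives
\begin{equation}\label{eq:hyper}
k^2d(a,b)+\sum_{i<j}d(w_i,w_j)\leq k\sum_i\bigl(d(a,w_i)+d(b,w_i)\bigr).
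\end{equation}
Since $\sum_{i<j}s_{ij}=\bigl(\binom k2+\binom{k+1}2\bigr)\tau=k^2\tau$, the constraints imply $d(a,b)<\tau$. They are solvable: take $a=b=1$, and let the $w_i$ be $-1$ on disjoint events of probability slightly less than $\ell$.

For an equality configuration, take disjoint events $T_I$ of probability $\tau_I$ and $U_i$ of probability $\ell-\tau/2$. Their total probability is at most $(2k+1)\ell$. On $T_I$, let $w_i=-1$ exactly for $i\in I$, and let $a=-b$ be a fair sign. On $U_i$, only $w_i$ is $-1$. Elsewhere all variables are $1$. Then
\begin{equation}\label{eq:tight}
d(a,b)=\tau,\qquad d(a,w_i)=d(b,w_i)=\ell,\qquad d(w_i,w_j)=2\ell-s_{ij}.
\end{equation}
The composition principle applies.
\end{proof}

\begin{proposition}[Rational thresholds]\label{prop:rational}
For every rational $\theta\in(0,1)$, there is a gadget to which a configuration $(a,b)$ extends exactly when $d(a,b)<\theta$. The same holds for $d(a,b)>\theta$.
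\end{proposition}

\begin{proof}
We first show that $\Theta$ contains every rational in $(0,1)$. When $k=1$ in Lemma~\ref{lem:pin}, the three numbers $s_{ij}$ are simply the three weights. Taking $\ell=h$ and all weights equal to the number $s$ of Lemma~\ref{lem:seed}, we see that $\Theta$ has arbitrarily small members.

\emph{Division.} For each $k\geq1$, we claim that $\Theta$ has arbitrarily small members whose reduced denominator is divisible by $k$. Take a small $t=x/y\in\Theta$ in lowest terms, and a multiple $\ell$ of $t$ in $[\frac1{4k+2},\frac1{2k+1}]$. There are $k$ consecutive integers $j$ with $jt-1\in(0,kt]$. One of them makes $jx-y$ coprime to $k$: each prime divisor of $k$ excludes at most one residue of $j$, and the Chinese remainder theorem applies. Put $s=jt-1$ and use equal weights with total
\[
\tau=\frac{(2k+1)s}{k}=\frac{(2k+1)(jx-y)}{ky}\leq(2k+1)t .
\]
Every $s_{ij}$ then equals $s$. For small $t$, we have $\tau\leq2\ell$, and both $\ell$ and $1-2\ell+s$ are multiples of $t$ in $(0,1)$. By \eqref{eq:sum} and Lemma~\ref{lem:pin}, $\tau\in\Theta$. The numerator $(2k+1)(jx-y)$ is coprime to $k$, which proves the claim.

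\emph{Subtraction.} Let $t\in\Theta$ with $t\leq\frac1{12}$. Choose a multiple $\ell$ of $t$ in $[\frac14,\frac13]$, and choose $s\in(0,t]$ congruent to $-1$ modulo $t$. For $j\geq0$, let $y_j\in(2t,3t]$ be congruent to $-3j$ modulo $t$. Then $y_0=3t\in\Theta$. Assume that $y_j\in\Theta$, and apply Lemma~\ref{lem:pin} with $k=1$ and the weights $s,s,y_{j+1}-2s$. The number $1-2\ell+s\in(0,1)$ is a multiple of $t$. The number $1-2\ell+y_{j+1}-2s$ lies in $(y_j,1)$ and is congruent to $y_j$ modulo $t$. Both belong to $\Theta$ by \eqref{eq:sum}, so $y_{j+1}\in\Theta$. Since $t$ is rational, the $y_j$ represent all classes of $3\ZZ+t\ZZ$ modulo $t$. Hence
\[
(3\ZZ+t\ZZ)\cap(2t,1)\subseteq\Theta .
\]
Now let $\theta$ have denominator $k$. By the division step, choose $t\in\Theta$ below $\min\{\theta/2,1/12\}$ with reduced denominator $y$ divisible by $3k$. Then $\theta\in\frac3y\ZZ\subseteq3\ZZ+t\ZZ$, and so $\theta\in\Theta$.

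Finally, join each of $a$ and $b$ to a new variable $c$ by a gadget with supremum $\theta/2$. This implies $d(a,b)<\theta$. Conversely, let $\tau=d(a,b)<\theta$, and choose $\ell>\tau/2$ slightly below $\theta/2$. Make $c$ a fair sign where $a\neq b$. Where $a=b$, make it differ from them on an event of probability $\ell-\tau/2\leq1-\tau$. Then $d(a,c)=d(b,c)=\ell$, and both gadgets extend. Lower bounds follow from (F2).
\end{proof}

We may therefore use arbitrary strict rational bounds in $(0,1)$ on distances, or in $(-1,1)$ on correlations, when describing a gadget.

\subsection{Linear inequalities}

\begin{lemma}\label{lem:square}
Let $\Gamma$ be a positive definite rational $k\times k$ matrix with unit diagonal, and let $\beta$ be the sum of its entries. There is a gadget with terminals $t_1,\ldots,t_k$ whose solutions satisfy $\Ex[T^2]>\beta$, where $T=\sum_it_i$. Every configuration with $\Ex[T^2]>\beta$ whose correlation matrix is sufficiently close to $\Gamma$ extends to this gadget.
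\end{lemma}

\begin{proof}
Let $\beta_i$ be the $i$th row sum of $\Gamma$. Add $w_0,\ldots,w_k$ with
\[
\Ex[t_iw_j]<-\frac{\beta_i}{k+1},\qquad \Ex[w_jw_l]<\frac{\beta-k}{k(k+1)}\quad(j\neq l).
\]
These bounds lie in $(-1,1)$, since $|\beta_i|\leq k$ and $0\leq\beta\leq k^2$. For $W=\sum_jw_j$, the constraints give $\Ex[TW]<-\beta$ and $\Ex[W^2]<\beta+1$. As $T+W$ is odd,
\[
1\leq\Ex[(T+W)^2]<\Ex[T^2]-\beta+1 .
\]

Conversely, put $\Delta_i=\Ex[t_iT]-\beta_i$, $\Delta=\sum_i\Delta_i>0$, and $\sigma=\Delta/(4k)$. Near $\Gamma$, the correlation matrix has a bounded inverse and the $\Delta_i$ are small. There is thus a linear combination $f$ of the $t_i$ with $\Ex[t_if]=\Delta_i-\sigma$ for all $i$ and $|f|\leq1$ everywhere. Choose a random sign $S$ with conditional mean $f$ given the terminals. The integer $S-T$ has the parity of $k+1$ and absolute value at most $k+1$. Choose $(w_j)$ uniformly among the sign vectors with sum $W=S-T$. Then
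\[
\Ex[t_iW]=-\beta_i-\sigma,\qquad
\Ex[W^2]=1-2(\Delta-k\sigma)+\beta+\Delta=1+\beta-\Delta/2 .
\]
By the symmetry among the $w_j$, all constraints hold.
\end{proof}

\begin{proposition}[Linear inequalities]\label{prop:linear}
Let $\lambda_1,\ldots,\lambda_k$ be nonzero integers and $\theta_1,\ldots,\theta_k$ be rationals in $[0,1)$, where $k\geq1$. There are $\varepsilon>0$ and a gadget with terminals $a_1,b_1,\ldots,a_k,b_k$ such that every solution satisfies
\begin{equation}\label{eq:linear}
\sum_{i=1}^k\lambda_i\bigl(d(a_i,b_i)-\theta_i\bigr)>0 .
\end{equation}
Every configuration satisfying \eqref{eq:linear} and $|d(a_i,b_i)-\theta_i|<\varepsilon$ for all $i$ extends to this gadget. No further condition is placed on the joint distribution of the terminals, which may also coincide.
\end{proposition}

\begin{proof}
By repeating terms, assume that $\lambda_i=\pm1$. We first remove the terms with $\theta_i=0$.

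For a term $d(a,b)$, add $c$ with $d(b,c)<\frac13$, and replace the term by $d(a,c)-\frac13$. This decreases it, by the triangle inequality. If $d(a,b)$ is small, the decrease can be any small $\sigma>0$: let $c$ differ from $b$ on an event of probability $\frac13-\sigma$ on which $a=b$.

For a term $-d(a,b)$, add $w_1,w_2,w_3$ at distance less than $\frac13$ from both $a$ and $b$. Replace the term by $\sum_{i<j}(d(w_i,w_j)-\frac23)$. This decreases it, by \eqref{eq:hyper}. If $d(a,b)$ is small, use (F3) and the configuration \eqref{eq:tight} with $\ell=\frac13-\sigma$ and three weights $d(a,b)/3$, possibly zero. The decrease is then $6\sigma$. In both constructions, the new distances are close to their reference values $\frac13$ or $\frac23$.

We may now assume that every $\theta_i$ lies in $(0,1)$. Pass to correlations and negate $b_i$ where necessary. With $k$ denoting the new number of terms, the inequality becomes
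\[
F:=\sum_{i=1}^kf_i>0,\qquad f_i=\Ex[a_ib_i]-\rho_i,
\]
for rationals $\rho_i\in(-1,1)$. Add variables $c_i,e_i$. Require each of $a_i,b_i$ to have negative correlation with each of $c_i,-e_i$. For $i\neq j$, require each of $c_i,e_i$ to have negative correlation with each of $c_j,e_j$. Finally, use Lemma~\ref{lem:square} to impose
\begin{equation}\label{eq:squares}
\Ex[(a_i+b_i+c_i-e_i)^2]>4+2\rho_i,\qquad
\Ex\Bigl[\Bigl(\sum_i(c_i+e_i)\Bigr)^2\Bigr]>2k .
\end{equation}
For the first inequality, $\Gamma$ is the identity matrix except for the two entries $\rho_i$ belonging to $a_i,b_i$. For the second, it is the identity matrix. In a solution, expanding the squares gives $f_i>\Ex[c_ie_i]$ and $\sum_i\Ex[c_ie_i]>0$. Hence $F>0$.

Conversely, suppose that $F>0$ and all $f_i$ are small. Put $x_i=f_i-F/(2k)$. Given the terminals, choose $(c_i,e_i)_{i\leq k}$ with density
\[
1+\sum_ix_ic_ie_i-\sigma\sum_i(a_i+b_i)(c_i-e_i)-\sigma\sum_{i<j}(c_i+e_i)(c_j+e_j)
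\]
relative to the uniform distribution on $\{-1,1\}^{2k}$. This is a probability density when the $x_i$ and $\sigma>0$ are small. It gives $\Ex[c_ie_i]=x_i$. The correlations required to be negative equal $-\sigma(1+\Ex[a_ib_i])$ or $-\sigma$. The inequalities \eqref{eq:squares} hold with slack $F/k-O(\sigma)$ and $F-O(\sigma)$, which is positive for small $\sigma$. The correlation matrices are close to the chosen matrices $\Gamma$, so all the gadgets extend.
\end{proof}

\section{The lower bound}

\subsection{A system that forces a small distance}

\citet{av} prove that the largest possible absolute value of an entry in the inverse of an invertible $N\times N$ matrix with entries in $\{0,1\}$ is $N^{(1/2+o(1))N}$. Take $N$ large, and let $\Lambda$ be a matrix attaining this maximum. After permuting rows and columns, we may assume that $R=(\Lambda^{-1})_{11}$ is an entry of largest absolute value. Thus
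\begin{equation}\label{eq:R}
|R|=N^{(1/2+o(1))N}.
\end{equation}
Let $r_i\geq1$ be the number of ones in row $i$ of $\Lambda$. We store $\Lambda$ once and use it $N$ times to divide a quantity by $R$.

The system has an origin $o$ and the \emph{data variables}
\[
X_j,\ Y_j,\ Z_j\quad(1\leq j\leq N),\qquad L_l,\ g_l\quad(0\leq l\leq N).
\]
Write $\hat v$ for the indicator of the event $v\neq o$, and put
\[
|v|=d(o,v)=\Ex[\hat v],\qquad\gamma=|g_0|,\qquad
\Phi_l(v)=|L_l|-d(L_l,v)=\Ex[\hat v\,(2\hat L_l-1)] .
\]
The notation $x\approx y$ abbreviates the two inequalities $-\gamma<x-y<\gamma$. We first require
\begin{gather}
|X_j|\approx|Z_1|,\qquad |Z_j|\approx|Z_{j-1}|+|Z_1|\quad(j\geq2),\qquad |Y_i|\approx|Z_{r_i}|,\label{eq:sizes}\\
\Phi_l(X_1)\approx\Phi_{l-1}(Y_1)\quad(l\geq1),\label{eq:link}\\
|g_l|>2|g_{l-1}|\quad(l\geq1),\qquad\Phi_N(Y_1)>|g_N| .\label{eq:amplify}
\end{gather}

Next, let $\mathcal E$ consist of the ordered pairs in the following table. We want $d(v,w)$ to be close to the stated target, which depends only on $w$.
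\[
\begin{array}{l|l}
(v,w)\in\mathcal E&\text{target }\theta(w)\\ \hline
(X_i,X_j),\ i\neq j&2|Z_1|\\
(X_j,Y_i),\ \Lambda_{ij}=1&|Y_i|-|Z_1|\\
(Y_i,L_l),\ i\neq1&|L_l|
\end{array}
\]
A separate gadget for each pair would use too many variables. We instead shift all these distances to the grid value $h$. Add one variable $u$, and two variables $w^+,w^-$ for each $w$ among the $X_j,Y_i,L_l$. Put
\[
[x;y,z]:=\Pr(x\neq y=z)=\tfrac12\bigl(d(x,y)+d(x,z)-d(y,z)\bigr).
\]
For every data variable $v$, every such $w$, and both signs, require
\begin{equation}\label{eq:pad}
[o;v,u]<\gamma,\qquad[w;o,w^\pm]<\gamma,\qquad[w^\pm;w,u]<\gamma,\qquad d(w,w^\pm)\approx h-\theta(w).
\end{equation}
Finally, impose the grid constraints
\begin{equation}\label{eq:bulk}
d(v,w^-)<h<d(v,w^+)\qquad((v,w)\in\mathcal E).
\end{equation}

To apply Proposition~\ref{prop:linear}, we assign reference values to the distances that occur. Among $o$ and the data variables, the reference distance is $0$. From any of these it is $\frac12$ to $u$, and $h$ to each $w^\pm$. From $u$ to $w^\pm$ it is $\frac12-h$. At these values, every inequality in \eqref{eq:sizes}--\eqref{eq:pad} has equal sides. Each therefore has the form \eqref{eq:linear}, and only finitely many lists of coefficients and reference values occur, independently of $N$.

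Let $\mathcal S_N$ consist of the gadgets for these $O(N)$ inequalities, together with \eqref{eq:bulk}. The gadgets have bounded size, and one $\varepsilon>0$ serves for all of them. Thus $\mathcal S_N$ has $O(N)$ variables and $O(N^2)$ constraints.

\begin{lemma}\label{lem:solvable}
The system $\mathcal S_N$ is solvable.
\end{lemma}

\begin{proof}
Put $o=1$, and identify each variable with the event on which it is $-1$. Let the $X_j$ be disjoint events of a small probability $\beta>0$. Put
\[
Y_i=\bigcup\{X_j:\Lambda_{ij}=1\},\qquad Z_j=X_1\cup\cdots\cup X_j .
\]
For $\alpha>0$, set $y_l=\alpha R^{N-l}$ and $x_{lj}=y_l(\Lambda^{-1})_{j1}$. Choose $\alpha<\beta$ so small that all $|x_{lj}|<\beta$. Let $L_l\subseteq Z_N$ meet $X_j$ in an event of probability $(\beta+x_{lj})/2$. Then $\Phi_l(X_j)=x_{lj}$. It follows that $\Phi_l(Y_1)=y_l$, that $\Phi_l(Y_i)=0$ for $i\neq1$, and that $\Phi_l(X_1)=Ry_l=y_{l-1}$ for $l\geq1$. Let $g_l\subseteq X_1$ have probability $\alpha3^{l-N-1}$. Conditions \eqref{eq:sizes}--\eqref{eq:amplify} now hold, and $d(v,w)=\theta(w)$ on $\mathcal E$.

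Let $u$ be an event of probability $\frac12$ disjoint from $Z_N$. Obtain $w^\pm$ by adding to $w$ a part of $u$ of probability $h-\theta(w)\pm\gamma/2$. This is possible for small $\beta$, since $0<h<\frac12$. The three brackets in \eqref{eq:pad} vanish, and its last condition holds. Moreover, $d(v,w^\pm)=h\pm\gamma/2$ on $\mathcal E$, which gives \eqref{eq:bulk}.

All distances in \eqref{eq:sizes}--\eqref{eq:pad} are within $O(N\beta)$ of their reference values. For sufficiently small $\beta$, every gadget extends by Proposition~\ref{prop:linear}.
\end{proof}

\begin{lemma}\label{lem:small}
For all large $N$, every solution of $\mathcal S_N$ satisfies $0<d(o,g_0)\leq|R|^{-N}$.
\end{lemma}

\begin{proof}
A solution satisfies \eqref{eq:sizes}--\eqref{eq:bulk}. Any one condition of the form $x\approx y$ gives $\gamma>0$.

Let $(v,w)\in\mathcal E$, and consider an outcome with $w\neq v=w^\pm$. If $o=w^\pm$, it is counted by $[w;o,w^\pm]$. If $o=w=u$, it is counted by $[w^\pm;w,u]$. Otherwise $o=w\neq u$, and it is counted by $[o;v,u]$. Thus $0\leq[w;v,w^\pm]<3\gamma$. Since
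\[
d(v,w)=d(v,w^\pm)-d(w,w^\pm)+2[w;v,w^\pm],
\]
conditions \eqref{eq:pad} and \eqref{eq:bulk} give
\begin{equation}\label{eq:target}
\theta(w)-\gamma<d(v,w)<\theta(w)+7\gamma .
\end{equation}

Put $\beta=|Z_1|$. By \eqref{eq:sizes}, $|X_j|=\beta+O(\gamma)$ and $|Y_i|=r_i\beta+O(N\gamma)$. Using $\Ex[\hat v\hat w]=(|v|+|w|-d(v,w))/2$ and \eqref{eq:target}, we get
\[
\Ex[\hat X_i\hat X_j]=O(\gamma)\quad(i\neq j),\qquad
\Ex[\hat X_j\hat Y_i]=\beta+O(\gamma)\quad(\Lambda_{ij}=1).
\]
The variable $U_i=\hat Y_i-\sum_j\Lambda_{ij}\hat X_j$ is integer-valued. Consequently,
\[
\Ex|U_i|\leq\Ex[U_i^2]=r_i\beta-2r_i\beta+r_i\beta+O(N^2\gamma)=O(N^2\gamma).
\]
Multiplying $U_i$ by the sign $2\hat L_l-1$ and taking expectations yields
\[
\sum_j\Lambda_{ij}\Phi_l(X_j)=\Phi_l(Y_i)+O(N^2\gamma).
\]
Write $y_l=\Phi_l(Y_1)$. For $i\neq1$, we have $\Phi_l(Y_i)=O(\gamma)$ by \eqref{eq:target}. Apply the first row of $\Lambda^{-1}$, whose entries have absolute value at most $|R|$. This gives
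\[
\Phi_l(X_1)=Ry_l+O(|R|N^3\gamma).
\]
By \eqref{eq:link}, it follows that $|y_l|\leq|y_{l-1}|/|R|+O(N^3\gamma)$. Since $|y_0|\leq1$ and $|R|\geq2$, iteration and \eqref{eq:amplify} give
\[
2^N\gamma<y_N\leq|R|^{-N}+O(N^3\gamma).
\]
For large $N$, the last term is at most $(2^N-1)\gamma$. Hence $\gamma\leq|R|^{-N}$.
\end{proof}

\subsection{Frames, formulas, and bubble formation}

\begin{theorem}[Number of attitudes]\label{thm:main}
Fix $m\geq3$. There is $c>0$ such that, for all large $n$, there are a conjunction $\chi_n$ of $O(n^2)$ threshold literals and two nominals $o,g$ with the following properties.
\begin{enumerate}
\item[(i)] The formula $\chi_n$ has a Hamming model with $n$ agents.
\item[(ii)] Every Hamming model of $\chi_n$ satisfies $0<\dH(o,g)\leq n^{-cn^2}$, and so has $|P|\geq n^{cn^2}$.
\end{enumerate}
Consequently, $D_m(n)=n^{\Theta(n^2)}$.
\end{theorem}

\begin{proof}
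Choose $C$ such that $\mathcal S_N$ has at most $CN$ variables, and put $N=\lfloor n/C\rfloor$. Assign distinct agents to these variables, with $g=g_0$. Form $\chi_n$ by translating $d(v,w)<r$ as $@_v\langle r\rangle w$, and $d(v,w)>r$ as $\neg@_v\langle r\rangle w$. By Lemma~\ref{lem:solvable} and (F1), the system has a rational solution. This gives a Hamming model of $\chi_n$, with arbitrary profiles for the unused agents.

Conversely, a Hamming model of $\chi_n$ satisfies the constraints of $\mathcal S_N$, except that upper bounds may hold with equality. Mix its configuration with weight $\lambda>0$ of the configuration in which all variables agree. Every distance is multiplied by $1-\lambda$, so the result is a solution for all small $\lambda$. Lemma~\ref{lem:small}, with $\lambda\to0$, gives $0<\dH(o,g)\leq|R|^{-N}$. By \eqref{eq:R},
\[
|R|^N=N^{(1/2+o(1))N^2}\geq n^{cn^2}
\]
for a suitable $c>0$. A positive Hamming distance is at least $1/|P|$, which proves (ii).

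The truth of $\chi_n$ depends only on the frame. The frame of the model in (i) therefore has dimension at least $n^{cn^2}$. Theorem~\ref{thm:upper} supplies the upper bound.
\end{proof}

By the completeness theorem of \citet[Theorem~4.4]{liyan}, the formula $\neg\chi_n$ is provable in their system $H_{\mathsf D}$ for Hamming distance whenever $|P|<n^{cn^2}$. Yet it is not provable for every finite $P$. The same formula also shows that the factor $q+1$ in the cutoff is needed.

\begin{corollary}[Optimality of the cutoff]
Let $m$, $c$, and $n$ be as in Theorem~\ref{thm:main}. For every set $Q$ of $q$ atoms, some static formula over $Q$ is satisfiable in a Hamming model with $n$ agents, but only when $|P|\geq\max\{1,q\}\,n^{cn^2}$.
\end{corollary}

\begin{proof}
For $q=0$, use $\chi_n$. Otherwise use $\chi_n\land\bigwedge_{p\in Q}\neg(@_op\leftrightarrow@_gp)$. Every Hamming model of this formula has $q/|P|\leq\dH(o,g)\leq n^{-cn^2}$. To obtain one, replace each atom in a model of $\chi_n$ by $q$ copies. Take as $Q$ the copies of an atom on which $o$ and $g$ differ.
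\end{proof}

Finally, we return to bubbles. For $\varepsilon<\eta$ in $G$, a group $I$ is an \emph{$(\varepsilon,\eta)$-bubble} if its members are pairwise related by $\sim_\varepsilon$ and no member is related to an outsider by $\sim_\eta$. A feed \emph{forms} this bubble in a model if $I$ is such a bubble after the update but not before it.

\begin{corollary}[Bubble formation]
Fix $m\geq3$. For all large $n$, there are a group $I$ of two agents and a feed with two events over a single atom such that the feed forms the $(0,h)$-bubble $I$ in some Hamming model with $n$ agents, but only in models with $n^{\Omega(n^2)}$ atoms.
\end{corollary}

\begin{proof}
Let $I=\{i,j\}$, and let $\chi=\chi_{n-2}$ concern the remaining agents. Put $\pre(e_0)=\neg\chi$, $\pre(e_1)=\chi$, and $\post(e_1,p)=\bot$ for one atom $p$. All other postconditions leave their atom unchanged. The truth of $\chi$ does not depend on the agent of evaluation. If it is false, the feed changes nothing. Formation therefore implies $\chi$, and Theorem~\ref{thm:main} gives the bound.

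For existence, take a model of $\chi$ that comes from a rational solution, so that its constraints hold strictly. Replace every atom by $2K$ copies, and let $i$ and $j$ both hold the first $K$ copies of each. They have distance $\frac12$ from every other agent. Now add the atom $p$, held only by $i$. For large $K$, the formula $\chi$ remains true, and the distances from $I$ to all outsiders exceed $h$, both before and after the update. The profiles of $i$ and $j$ differ before the update and coincide after it. Thus the feed forms the bubble.
\end{proof}

\section{Conclusion}

We determined the number of attitudes needed to realize threshold networks by normalized Hamming distance. It is at most cubic in the number of agents on the two coarsest grids, and it is $n^{\Theta(n^2)}$ on every other fixed grid. For formulas and feeds involving a specified finite set of atoms, the upper bound extends Li and Yan's decision result to an unspecified finite set of attitudes. For $m\geq3$, the resulting cutoff is optimal up to the constant in its exponent, even for static formulas. Our lower constant depends on the grid through the size of the gadgets. Whether the upper constant $\frac12$ is sharp remains open.

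\end{document}
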